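\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbf{X}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\sig}{\mathbf{\Sigma}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\cali}{\mathcal{I}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\Large\bf Forward Trace Pursuit: A Short Proof of\\[3pt] Screening Consistency}\\[10pt]
Claude. Autonomous unpublished manuscript
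\end{center}

\begin{abstract}
We give a short, self-contained proof of the theorem of Yu, Dong and Zhu that forward trace pursuit based on sliced inverse regression is screening consistent. A triangle inequality reduces the problem to the lengths of a standard normal vector and two of its projections. No bound on the estimation error of a matrix is needed. The argument removes the eigenvalue condition of the original theorem, relaxes its growth condition, and removes the factor for the size of the active set from the number of iterations. Screening consistency of the model chosen by BIC follows from the same argument.
\end{abstract}

\section{Introduction}

When predictors far outnumber observations, an analysis usually begins by reducing them to a short list. A rule for doing so is screening consistent if the list contains every relevant predictor with probability tending to one. In the linear model, this property was established for marginal correlation ranking by Fan and Lv (2008), for forward regression by Wang (2009), and for the orthogonal greedy algorithm by Ing and Lai (2011).

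In the model-free version of the problem, the response $Y$ depends on $\X=(x_1,\ldots,x_p)^T$ only through the predictors in an active set $\cala$, and the form of the dependence is unknown. Zhong et al.\ (2012) and Jiang and Liu (2014) developed stepwise procedures for this problem from sliced inverse regression (SIR) (Li, 1991). Yu, Dong and Zhu (2014), hereafter YDZ, introduced forward trace pursuit (FTP), which repeatedly adds the predictor that most increases the trace of the SIR kernel matrix. Huo et al.\ (2018) extended trace pursuit to data from several populations.

The main high dimensional result of YDZ, their Theorem 5.1, says that FTP is screening consistent even when $\log p$ grows like a power of the sample size $n$. Its proof estimates the ingredients of the trace difference one at a time: the between-slice covariance matrix, the covariance matrix and its inverse, the regression coefficients among the predictors, and the residual variance. This takes four lemmas, together with results imported from three other papers. The solution path is then analyzed in $|\cala|$ blocks. We are not aware of a shorter proof in the literature.

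In this paper we show that none of these ingredients has to be estimated. Let $\z\in\mathbb{R}^n$ hold the standardized \emph{population} residual of a candidate predictor, evaluated at the $n$ observations. Let $\bQ$ project onto the slice indicators, and let $\bP$ project onto the intercept and the predictors in the working set. Then
\[
\text{(sample trace difference)}^{1/2}\ \ge\ \frac{\|\bQ\z\|-\|\bP\z\|}{\|\z\|}.
\]
For normal predictors, $\|\z\|^2$ and $\|\bP\z\|^2$ are exactly $\chi^2$, and $\|\bQ\z\|^2$ is bounded below by a sum of i.i.d.\ scalars. Three applications of Markov's inequality and a union bound then show that the trace rises by a definite amount at every step until $\cala$ is covered. The trace is bounded, so this happens soon. Besides being short, the proof: (1) needs no bounds on the eigenvalues of $\var(\X)$; (2) needs no separate bound on $|\cala|$ and no lower bound on the slice probabilities; (3) uses one block of steps in place of $|\cala|$ blocks.

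Several ideas are borrowed. Playing a gain at each step against a bounded criterion is the strategy of Wang (2009) and YDZ. Azadkia and Chatterjee (2021) use it without blocks for a different dependence measure, with a gain that does not shrink with $n$. Greedy scores in linear models are controlled on the square root scale by Ing and Lai (2011) and Chen et al.\ (2025). Treating normal conditioning variables by projection goes back to Fisher (1924), and Kalisch and B\"uhlmann (2007) combine it with a union bound over conditioning sets. Their exact distribution theory requires all variables to be jointly normal, which slice indicators are not. The inequality displayed above takes its place here.

Section 2 derives this inequality, and Section 3 turns it into a tail bound. The screening results are stated in Section 4, and Section 5 discusses their scope. All proofs are in the Appendix, and they use no result of the papers cited above.

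\section{Principle of the projection bound}

\subsection{Some preliminaries}

Let $\{J_1,\ldots,J_H\}$ be a nonrandom measurable partition of the range of $Y$. Write $\tilde Y=h$ when $Y\in J_h$, and let $p_h=\Pr(\tilde Y=h)$. For $\calf\subseteq\cali=\{1,\ldots,p\}$, put $\X_\calf=(x_i:i\in\calf)$, $\sig_\calf=\var(\X_\calf)$ and $\U_{\calf,h}=E(\X_\calf-E\X_\calf\mid\tilde Y=h)$. When $\sig_\calf$ is nonsingular, the SIR kernel matrix is
\begin{equation}\label{eq:kernel}
\M_\calf=\sig_\calf^{-1/2}\Big(\sum_{h:\,p_h>0}p_h\U_{\calf,h}\U_{\calf,h}^T\Big)\sig_\calf^{-1/2}.
\end{equation}
We set $\tr(\M_\varnothing)=0$. For $j\notin\calf$, the trace difference is
\[
\Delta_{j|\calf}=\tr(\M_{\calf\cup j})-\tr(\M_\calf).
\]
The sample versions $\hat\sig_\calf$, $\hat\M_\calf$ and $\hat\Delta_{j|\calf}$ are obtained by applying the same definitions to the empirical distribution of an i.i.d.\ sample $(\X_i,Y_i)$, $i=1,\ldots,n$.

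The following facts are versions of Lemma 4 and Theorem 2.1 of YDZ. We prove them for an arbitrary distribution, so that they cover the sample as well as the population.

\begin{proposition}\label{prop:basic}
Let $(\X,Y)$ have any distribution under which $\X$ has finite second moments.
\begin{enumerate}
\item If $\sig_\calf$ is nonsingular, then $0\le\tr(\M_\calf)\le H-1$.
\item If $j\notin\calf$ and $\sig_{\calf\cup j}$ is nonsingular, then $\Delta_{j|\calf}=E\{E^2(\gamma_{j|\calf}\mid\tilde Y)\}\le1$. Here $\gamma_{j|\calf}$ is the residual from the least squares regression of $x_j$ on $1$ and $\X_\calf$, scaled to have variance one.
\end{enumerate}
\end{proposition}

\subsection{SIR-based projection bound}

Fix $\calf$ and $j\notin\calf$. Let $\z\in\mathbb{R}^n$ contain the values of the population variable $\gamma_{j|\calf}$ at the $n$ observations. Let $\bP$ be the orthogonal projection of $\mathbb{R}^n$ onto the span of the vector of ones and the data columns indexed by $\calf$. Let $\bQ$ be the orthogonal projection that replaces each coordinate by the average over the observations in the same slice.

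\begin{theorem}\label{thm:projection}
If $\sig_{\calf\cup j}$ and $\hat\sig_{\calf\cup j}$ are nonsingular, then
\begin{equation}\label{eq:projection}
\hat\Delta_{j|\calf}^{1/2}=\frac{\|\bQ(\I-\bP)\z\|}{\|(\I-\bP)\z\|}\ \ge\ \frac{\|\bQ\z\|-\|\bP\z\|}{\|\z\|}.
\end{equation}
\end{theorem}

Thus the whole cost of estimating the regression of $x_j$ on $\X_\calf$ is the single term $\|\bP\z\|$.

\section{Lower tail of the trace test statistic}

The trace test statistic of YDZ is $n\hat\Delta_{j|\calf}$. For screening, we only need to know that it is rarely much smaller than $n\Delta_{j|\calf}$. Bounding the three lengths on the right of (\ref{eq:projection}) gives the next result.

\begin{theorem}\label{thm:tail}
Suppose $\X$ is normal with a nonsingular covariance matrix. For each $\eta\in(0,1)$ there is $c>0$, depending only on $\eta$, such that for all nonrandom $\calf$ and $j\notin\calf$ with $|\calf|\le n-2$,
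\[
\Pr\big(\hat\Delta_{j|\calf}<\Delta_{j|\calf}/2\big)\le2^{|\calf|+2}\exp\big(-cn\Delta_{j|\calf}^{1+\eta}\big).
\]
\end{theorem}

The power of $\Delta_{j|\calf}$ can be taken close to one. This matters, because the more familiar exponent $n\Delta_{j|\calf}^2$ would not be enough, in the union bound below, to reach all the growth rates that YDZ allow.

\section{The forward trace pursuit algorithm}

The SIR-based FTP algorithm of YDZ has the following steps.
\begin{enumerate}
\item[(a)] Start from $\cals^{(0)}=\varnothing$.
\item[(b)] Form $\cals^{(k+1)}$ by adding to $\cals^{(k)}$ an index $j\notin\cals^{(k)}$ that maximizes $\tr(\hat\M_{\cals^{(k)}\cup j})$.
\item[(c)] Continue until $\cals^{(n)}$ is obtained.
\end{enumerate}
Ties may be broken in any way, and $\cals^{(k)}=\cali$ if $k>p$. The matrix $\hat\sig_\calf$ is singular when $|\calf|=n$, but our results hold under any convention for that last step.

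Throughout, $H$ is fixed, while $p\ge2$, $\cala$ and the distribution of $(\X,Y)$ may change with $n$. The signal condition of YDZ is that, for constants $\varsigma>0$ and $\xi_{\min}$,
\begin{equation}\label{eq:sep}
\max_{j\in\cala\setminus\calf}\Delta_{j|\calf}>\varsigma n^{-\xi_{\min}}\quad\text{whenever }\cala\not\subseteq\calf.
\end{equation}
We work under two conditions.
\begin{itemize}
\item[(A1)] $\X$ is normal with a nonsingular covariance matrix.
\item[(A2)] Condition (\ref{eq:sep}) holds and $\log p\le\varpi n^\xi$, where the constants satisfy $\varpi>0$, $\xi\ge0$, $\xi_{\min}\ge0$ and $\xi+2\xi_{\min}<1$.
\end{itemize}

\begin{theorem}\label{thm:screen}
Under \textup{(A1)} and \textup{(A2)}, let $m=\lceil2H\varsigma^{-1}n^{\xi_{\min}}\rceil$. Then, as $n\to\infty$,
\[
\Pr\big(\cala\subseteq\cals^{(m)}\big)\to1.
\]
\end{theorem}

This contains Theorem 5.1 of YDZ, including its constant. They let $p\to\infty$, and their conditions (C1)--(C3) require a normal $\X$, eigenvalues of $\var(\X)$ bounded away from zero and infinity, condition (\ref{eq:sep}) with $0<\xi_{\min}<1/2$, and
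\[
\log p\le\varpi n^\xi,\qquad|\cala|\le\varpi n^{\xi_0},\qquad\xi+2\xi_{\min}+2\xi_0<1.
\]
Apart from the trivial case $\cala=\varnothing$, we have $\varpi n^{\xi_0}\ge|\cala|\ge1$, and hence $\xi_0\ge0$. So (A1) and (A2) hold, and $m\le\lceil2H\varsigma^{-1}\varpi n^{\xi_0+\xi_{\min}}\rceil$. Since the path is nested, Theorem \ref{thm:screen} gives
\[
\Pr\Big(\cala\subseteq\cals^{(\lceil2H\varsigma^{-1}\varpi n^{\xi_0+\xi_{\min}}\rceil)}\Big)\to1,
\]
which is their conclusion.

To select one model on the path, YDZ adapt the criterion of Chen and Chen (2008):
\[
\BIC(\calf)=-\log\tr(\hat\M_\calf)+n^{-1}|\calf|(\log n+2\log p).
\]
Let $\hat m$ minimize $\BIC(\cals^{(k)})$ over $1\le k\le n$. Their Theorem 5.2 also holds under the weaker conditions.

\begin{theorem}\label{thm:bic}
Under \textup{(A1)} and \textup{(A2)}, $\Pr\big(\cala\subseteq\cals^{(\hat m)}\big)\to1$ as $n\to\infty$.
\end{theorem}

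\section{Discussions}

There are simple reasons why two of the original assumptions can be dropped. First, $\tr(\hat\M_\calf)$ depends on the predictors only through their span. Eigenvalues are useful for verifying (\ref{eq:sep}), as in Proposition 4.1 of YDZ, but they have no further role once (\ref{eq:sep}) is assumed. Second, (\ref{eq:sep}) already implies sparsity. Adding the members of $\cala$ one at a time and using Proposition \ref{prop:basic} gives $|\cala|\le(H-1)\varsigma^{-1}n^{\xi_{\min}}$. Azadkia and Chatterjee (2021) make the corresponding remark about their signal condition.

Like the original theorem, our results concern SIR with normal predictors and nonrandom slices. Normality is used to make $\z$ standard normal and independent of $\bP$. We do not claim that the condition $\xi+2\xi_{\min}<1$ is sharp, and we do not treat FTP based on sliced average variance estimation or directional regression.

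\section{Appendix: Proofs}

\subsection{Proofs of Theorems in Section 2}

\noindent{\sc Proof of Proposition \ref{prop:basic}.}
Work in $L^2$ of the given distribution. The map $Qf=E(f\mid\tilde Y)$ is an orthogonal projection, and its range has an orthonormal basis $\{\phi_h\}$ with at most $H$ elements. Let $d=|\calf|$. The entries $e_1,\ldots,e_d$ of $\sig_\calf^{-1/2}(\X_\calf-E\X_\calf)$ form an orthonormal basis of the span of the centered predictors in $\calf$, and (\ref{eq:kernel}) gives
\[
\tr(\M_\calf)=\sum_{k=1}^d\|Qe_k\|^2.
\]
This sum is unchanged by an orthogonal change of basis. Appending $\gamma_{j|\calf}$ to $e_1,\ldots,e_d$ gives an orthonormal basis for $\calf\cup j$. Hence $\Delta_{j|\calf}=\|Q\gamma_{j|\calf}\|^2\le1$, which is part 2. For part 1, append $e_0=1$ instead. Since $Qe_0=e_0$, Bessel's inequality gives
\[
1+\tr(\M_\calf)=\sum_h\sum_{k=0}^d\langle\phi_h,e_k\rangle^2\le H.
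\]
\eop

\noindent{\sc Proof of Theorem \ref{thm:projection}.}
By the definition of $\gamma_{j|\calf}$, the $j$th data column equals $\sigma\z$ plus a vector in the range of $\bP$, for some $\sigma>0$. Its sample residual is therefore $\sigma(\I-\bP)\z$, which is nonzero because $\hat\sig_{\calf\cup j}$ is nonsingular. Under the empirical distribution, conditioning on $\tilde Y$ is multiplication by $\bQ$. So part 2 of Proposition \ref{prop:basic} gives the equality in (\ref{eq:projection}). The inequality follows from $\|(\I-\bP)\z\|\le\|\z\|$ and
\[
\|\bQ(\I-\bP)\z\|\ge\|\bQ\z\|-\|\bQ\bP\z\|\ge\|\bQ\z\|-\|\bP\z\|.
\]
\eop

\subsection{Proof of the Theorem in Section 3}

We need one scalar Chernoff bound.

\begin{lemma}\label{lem:chernoff}
Let $\gamma\sim N(0,1)$, $g=E(\gamma\mid\tilde Y)$ and $\Delta=E(g^2)>0$. Let $V_1,\ldots,V_n$ be independent copies of $V=2\gamma g-g^2$. For each $\eta\in(0,1)$ there is $c_1>0$, depending only on $\eta$, such that
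\[
\Pr\Big(\sum_{i=1}^nV_i\le0.81\,n\Delta\Big)\le\exp(-c_1n\Delta^{1+\eta}).
\]
\end{lemma}

\noindent{\sc Proof of Lemma \ref{lem:chernoff}.}
Note that $E(V)=\Delta\le1$. Put $W=(2|\gamma|+|g|)^2$, so that $g^2\le W$, $V^2\le g^2W$ and $|V|\le W$. Applying Jensen's inequality twice to the convex function $e^{t^2/4}$,
\[
Ee^{W/36}\le\tfrac23Ee^{\gamma^2/4}+\tfrac13Ee^{g^2/4}\le Ee^{\gamma^2/4}=\sqrt2.
\]
Hence, for $0<\lambda\le\eta/72$, H\"older's inequality gives
\[
E\big(V^2e^{\lambda|V|}\big)\le E\big(|g|^{2(1-\eta)}\,W^{1+\eta}e^{\lambda W}\big)\le\Delta^{1-\eta}\big\{E\big(W^{1+1/\eta}e^{W/72}\big)\big\}^\eta\le C\Delta^{1-\eta},
\]
where $C$ depends only on $\eta$. Take $\lambda=a\Delta^\eta$ with $a=\min\{\eta/72,1/(10C)\}$. Since $e^{-t}\le1-t+t^2e^{|t|}$ for all real $t$,
\[
Ee^{-\lambda V}\le1-\lambda\Delta+C\lambda^2\Delta^{1-\eta}\le1-0.9\lambda\Delta\le e^{-0.9\lambda\Delta}.
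\]
By Markov's inequality, the probability in question is at most $e^{(0.81-0.9)\lambda n\Delta}$. This is the claim with $c_1=0.09a$.
\eop

\noindent{\sc Proof of Theorem \ref{thm:tail}.}
Write $\Delta=\Delta_{j|\calf}$, $\gamma=\gamma_{j|\calf}$ and $g=E(\gamma\mid\tilde Y)$. Proposition \ref{prop:basic} gives $\Delta=E(g^2)\le1$, and we may assume $\Delta>0$. As $|\calf|+1\le n-1$, the matrix $\hat\sig_{\calf\cup j}$ is nonsingular almost surely.

By normality, $\gamma$ is $N(0,1)$ and independent of $\X_\calf$. So $\z\sim N(\mathbf{0},\I_n)$ is independent of $\bP$, and therefore $\|\z\|^2\sim\chi^2_n$ and $\|\bP\z\|^2\sim\chi^2_{|\calf|+1}$. Markov's inequality gives $\Pr(\chi^2_d\ge t)\le(1-2s)^{-d/2}e^{-st}$ for $0<s<1/2$. With $s=1/20$ and $s=1/4$ respectively, we obtain
\begin{align}
\Pr\big(\|\z\|\ge1.1\sqrt n\big)&\le e^{-n/200},\label{eq:t1}\\
\Pr\big(\|\bP\z\|\ge0.1\sqrt{n\Delta}\big)&\le2^{(|\calf|+1)/2}e^{-n\Delta/400}.\label{eq:t2}
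\end{align}
Next, let $\w\in\mathbb{R}^n$ contain the values of $g$ at the observations. It is constant within slices, so $\bQ\w=\w$. Expanding $\|\bQ\z-\w\|^2\ge0$ gives $\|\bQ\z\|^2\ge\sum_{i=1}^n(2z_iw_i-w_i^2)$. By Lemma \ref{lem:chernoff},
\begin{equation}\label{eq:t3}
\Pr\big(\|\bQ\z\|\le0.9\sqrt{n\Delta}\big)\le\exp(-c_1n\Delta^{1+\eta}).
\end{equation}
Outside the three events in (\ref{eq:t1})--(\ref{eq:t3}), Theorem \ref{thm:projection} gives $\hat\Delta_{j|\calf}\ge(0.8/1.1)^2\Delta>\Delta/2$. Adding the three probabilities proves the theorem with $c=\min(c_1,1/400)$.
\eop

\subsection{Proofs of Theorems in Section 4}

\noindent{\sc Proof of Theorem \ref{thm:screen}.}
Put $\delta=\varsigma n^{-\xi_{\min}}$, so that $m=\lceil2H/\delta\rceil$, and take $n$ large enough that $m\le n-1$. Choose $\eta\in(0,1)$ with $\xi+(2+\eta)\xi_{\min}<1$.

There are at most $p^m$ sets $\calf$ with $|\calf|<m$ and $\cala\not\subseteq\calf$. For each of them, (\ref{eq:sep}) provides a nonrandom index $j(\calf)\notin\calf$ with $\Delta_{j(\calf)|\calf}>\delta$. Let $\mathcal{E}$ be the event that $\hat\Delta_{j(\calf)|\calf}\ge\delta/2$ for all these sets. By Theorem \ref{thm:tail},
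\[
\Pr(\mathcal{E}^c)\le2\exp\big\{m\log(2p)-cn\delta^{1+\eta}\big\}\to0,
\]
because $m\log(2p)=O(n^{\xi+\xi_{\min}})$, whereas $n\delta^{1+\eta}$ has the larger order $n^{1-(1+\eta)\xi_{\min}}$.

Each step of FTP takes the largest sample trace difference available. So on $\mathcal{E}$, the traces $t_k=\tr(\hat\M_{\cals^{(k)}})$ satisfy
\begin{equation}\label{eq:gain}
t_{k+1}-t_k\ge\delta/2\quad\text{whenever }k<m\text{ and }\cala\not\subseteq\cals^{(k)}.
\end{equation}
If $\cala\not\subseteq\cals^{(m)}$, then (\ref{eq:gain}) applies to $k=0,\ldots,m-1$ and gives $t_m\ge m\delta/2\ge H$. This contradicts part 1 of Proposition \ref{prop:basic}. Hence $\cala\subseteq\cals^{(m)}$ on $\mathcal{E}$.
\eop

\noindent{\sc Proof of Theorem \ref{thm:bic}.}
Work on the same event $\mathcal{E}$, and let $k\ge1$ satisfy $\cala\not\subseteq\cals^{(k)}$. Then $k<m$, and (\ref{eq:gain}) gives $t_k>0$ and
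\[
\log t_{k+1}-\log t_k\ge\frac{t_{k+1}-t_k}{t_{k+1}}\ge\frac{\delta}{2H}.
\]
It follows that
\[
\BIC(\cals^{(k)})-\BIC(\cals^{(k+1)})\ge\frac{\delta}{2H}-\frac{\log n+2\log p}{n}.
\]
The right side does not depend on $k$, and it is positive for large $n$ because $\xi+\xi_{\min}<1$. So no such $k$ minimizes the criterion, and $\cala\subseteq\cals^{(\hat m)}$.
\eop

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Azadkia, M. and Chatterjee, S. (2021). A simple measure of conditional dependence. \emph{Ann. Statist.} 49, 3070--3102.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. \emph{Biometrika} 95, 759--771.

Chen, J., Gao, Z., Jiang, Y. and Tsay, R. S. (2025). Forward regression via Gram--Schmidt orthogonalization for ultra-high dimensional linear models. arXiv:2507.04668.

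Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Statist. Soc. B} 70, 849--911.

Fisher, R. A. (1924). The distribution of the partial correlation coefficient. \emph{Metron} 3, 329--332.

Huo, L., Wen, X. M. and Yu, Z. (2018). Trace pursuit variable selection for multi-population data. \emph{J. Nonparametr. Stat.} 30, 430--447.

Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. \emph{Statist. Sinica} 21, 1473--1513.

Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. \emph{Ann. Statist.} 42, 1751--1786.

Kalisch, M. and B\"uhlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{J. Mach. Learn. Res.} 8, 613--636.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.

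Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. \emph{J. Amer. Statist. Assoc.} 104, 1512--1524.

Yu, Z., Dong, Y. and Zhu, L.-X. (2014). Trace pursuit: a general framework for model-free variable selection. arXiv:1402.5190. Published in \emph{J. Amer. Statist. Assoc.} 111 (2016), 813--821. Our numbering and comparisons refer to the arXiv version.

Zhong, W., Zhang, T., Zhu, Y. and Liu, J. S. (2012). Correlation pursuit: forward stepwise variable selection for index models. \emph{J. R. Statist. Soc. B} 74, 849--870.

\endgroup

\end{document}
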